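# How Many Preference Rays Have an Exact Pareto Optimum? Sharp Bounds for Strongly Convex Objectives

Claude

*Autonomous unpublished manuscript*

## Abstract

An Exact Pareto Optimal (EPO) solution is a Pareto optimal solution whose objective vector lies on a prescribed ray. We determine how many rays can have one when the $m$ objectives are non-negative, $\mu$-strongly convex and $L$-smooth, and the feasible set is closed and convex. Rays are measured uniformly on the simplex, and $\kappa=L/\mu$.

The fraction of rays with an EPO solution is at most $(2\kappa/(m-1))^{m-1}$, and unconstrained quadratics attain this up to a factor $e^{-6\kappa}$. As $m\to\infty$, the largest possible fraction tends to zero if $\kappa\ll m^2/\log m$ and to one if $\kappa\gg m^2/\log m$. The example at this threshold is constrained and has exponentially many variables.

When a ray misses the front, the Chebyshev solution has an imbalance of at most the order of the square root of the best one on the front. Improving this exponent is NP-hard, even for quadratics with condition number close to one.

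## 1 Introduction

A multi-objective optimization (MOO) problem usually has many Pareto optimal (PO) solutions, and one is often selected through weights $\mathbf r\in\mathbb R^m_{++}$. Write $v=\mathbf r^{-1}=(1/r_1,\dots,1/r_m)$. Chebyshev scalarization (CS) solves

$$T(v)=\min_{x\in\mathbb X}\ \max_{j\in[m]}\ f_j(x)/v_j. \tag{1}$$

Mahapatra and Rajan (2020, 2021) call a PO solution *exact* if $f(x)$ lies on the ray through $v$. Their method, EPO Search, is designed to reach such a solution, including when there are many objectives. If none exists, their stated target is the PO solution closest to the ray. Their decision-making algorithms, PESA-EPO and GP-EPO, choose rays from the simplex.

Two questions limit any improvement of these methods. For how many rays does an EPO solution exist? How closely can the other rays be approached efficiently? We study both for smooth strongly convex objectives with condition number $\kappa$, and make three contributions.

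1. We prove that at most a fraction $(2\kappa/(m-1))^{m-1}$ of rays have an EPO solution. For fixed $\kappa$ this is sharp up to a constant factor. The argument also covers the non-convex scalability benchmark of Mahapatra and Rajan (2021).

2. We show that the smallest condition number at which most rays can have an EPO solution is $\Theta(m^2/\log m)$, when convex constraints are allowed. For unconstrained problems we place it between the orders $m^2/\log m$ and $m^2$.

3. We show that CS approximates the best imbalance on the front to within its square root, and that a better exponent is NP-hard to achieve.

Section 2 gives background and related work, Section 3 states the results, and Section 4 concludes. Proofs are in the Appendix.

## 2 Background and Related Work

### 2.1 Multi-Objective Optimization

Let $m\ge2$, let $\mathcal S^m$ be the probability simplex, and let $\|\cdot\|$ be the Euclidean norm. The letters $c,C$ denote positive absolute constants that may change between occurrences.

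**Assumption 1.** The set $\mathbb X\subseteq\mathbb R^n$ is non-empty, closed and convex. Each $f_j:\mathbb R^n\to\mathbb R_+$ is $\mu$-strongly convex and has an $L$-Lipschitz gradient, with $L/\mu\le\kappa$.

The PO solutions are then precisely the minimizers $x_\beta$ of $\langle\beta,f\rangle$ over $\mathbb X$, for $\beta\in\mathcal S^m$. Put $B_j(x',x)=f_j(x')-f_j(x)-\langle\nabla f_j(x),x'-x\rangle$. We use the standard inequalities

$$\|\nabla f_j\|^2\le2Lf_j,\qquad B_j(x',x)\ge\max\Big\{\frac\mu2\|x'-x\|^2,\ \frac{\|\nabla f_j(x')-\nabla f_j(x)\|^2}{2L}\Big\}. \tag{2}$$

**Definition 1.** A vector $v>0$, or its ray, is *exact* if $f(x)=Tv$ for some PO solution $x$ and some $T>0$. Let $\nu(f)$ be the uniform probability measure of the exact vectors in $\mathcal S^m$. Let $V(m,\kappa)$ be the supremum of $\nu(f)$ over all problems satisfying Assumption 1, in all dimensions.

Under Assumption 1, problem (1) has a unique solution, which is the EPO solution whenever $v$ is exact. Convexity alone gives no bound on $\nu$: for $f_j=x_j^2$ on $\{\sum_jx_j=1\}$, every ray is exact.

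### 2.2 Related Work

Later preference-guided methods improve the cost or convergence guarantees of EPO Search (Chen et al. 2024, Park et al. 2025). Park et al. call a preference *Pareto feasible* when it has an EPO solution, and motivate their method by this condition. We know of no earlier bound on how often it can hold.

Hamada et al. (2019) describe the topology of strongly convex Pareto sets. Tu et al. (2024) parametrize a weak Pareto surface by rays; that surface also contains dominated points. Roy et al. (2023) use the map $\beta\mapsto x_\beta$, as we do, to optimize over a strongly convex Pareto set. Hardness of optimization over the Pareto set of a linear problem goes back to Fülöp (1993).

Exactness means that every constraint in (1) is active. The closest probabilistic analogue is support vector proliferation (Hsu et al. 2021, Ardeshir et al. 2021). There the data are random, whereas here the objectives are arbitrary and only the ray is random.

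## 3 Limits of Exact Pareto Optimal Search

### 3.1 Well-Conditioned Objectives

**Theorem 1.** For all $m\ge2$ and $\kappa\ge1$,

$$e^{-6\kappa}\Big(\frac{2\kappa}{m-1}\Big)^{m-1}\le V(m,\kappa)\le\Big(\frac{2\kappa}{m-1}\Big)^{m-1}.$$

The lower bound holds for an unconstrained quadratic problem.

In particular, $V(m,\kappa)^{1/(m-1)}=(2+o(1))\kappa/m$ whenever $\kappa=o(m)$.

**Corollary 1.** Let $f_j(x)=1-\exp(-\|x-\hat x^j\|^2)$ on $\mathbb R^n$, where the points $\hat x^j$ have pairwise distances at most $D$. Then

$$\nu(f)\le\sqrt{1+D^2}\,\Big(\frac2{m-1}\Big)^{m-1}.$$

The scalability experiment of Mahapatra and Rajan (2021, §5.1) uses these objectives with $D^2\le1/5$. With ten objectives, fewer than two rays in a million are exact.

### 3.2 The Threshold for Reaching Most Rays

The upper bound in Theorem 1 is trivial once $\kappa\ge(m-1)/2$. Exact rays nevertheless remain rare far beyond this point.

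**Theorem 2.** For all $m\ge2$ and $\kappa\ge1$,

$$V(m,\kappa)\le C\,\frac{\sqrt{\kappa\log m}}{m}.$$

**Theorem 3.** As $m\to\infty$, uniformly over $\kappa\ge m^{3/2}$,

$$V(m,\kappa)\ge(1-o(1))\exp\Big(-\frac{Cm^2}{\kappa\log m}\Big).$$

The example has a compact convex feasible set in dimension $O(3^m\log m)$.

Thus $V(m,\kappa)\to0$ if $\kappa\log m/m^2\to0$, and $V(m,\kappa)\to1$ if $\kappa\log m/m^2\to\infty$.

The reason is that a random ray has a coordinate about $m$ times smaller than its average. This confines the solution to a small ball around the minimizer of one objective. Inside that ball, the other objectives must still vary independently. They can share directions when their multipliers have different orders of magnitude, but strong convexity leaves only $O(\log m)$ useful orders. The construction for Theorem 3 uses that many.

A simpler example needs no constraints.

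**Proposition 1.** For $\kappa\ge4m+1$ there is an unconstrained quadratic problem satisfying Assumption 1 for which every $v$ with $\max_jv_j\le2\min_jv_j$ is exact. For these problems, $\nu(f)\to1$ when $m\to\infty$ and $\kappa/m^2\to\infty$.

Rays with coordinate ratio at most two have measure at least $4^{-m}$, as one sees by taking independent exponential coordinates in $[\log2,2\log2]$. By Theorem 1, only an exponentially small proportion of them are exact if $\kappa\le(m-1)/16$. For these moderate preferences the threshold is therefore $\Theta(m)$.

### 3.3 Rays That Miss the Pareto Front

Absorb the weights into the objectives, so that $v=\mathbf 1$ and Assumption 1 refers to the weighted objectives. Define the imbalance

$$\sigma(x)=\max_jf_j(x)-\min_jf_j(x),$$

and let $\sigma^*$ be its minimum over PO solutions. The Lagrange proportionality gauge $\omega$ of Mahapatra and Rajan satisfies $\sigma^2/4\le\omega\le m\sigma^2/8$.

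**Theorem 4.**

(a) Under Assumption 1, the solution $x$ of (1) is PO and satisfies $\sigma(x)\le4\sqrt{\kappa\,T(\mathbf 1)\,\sigma^*}$.

(b) For unconstrained rational quadratics satisfying Assumption 1 with $\kappa=1+1/m$ and $T(\mathbf 1)\le2$, where $m\ge30$ is part of the input, it is NP-hard to distinguish

$$\sigma^*\le2\cdot4^{-m}\qquad\text{from}\qquad\sigma^*\ge\frac{2^{-m}}{40m^4}.$$

Fix $a>1/2$. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm, given a positive $\eta\ge\sigma^*$, can always return a PO solution of such a problem with imbalance at most $\mathrm{poly}(m)\,\eta^a$.

## 4 Conclusion

For many well-conditioned, strongly convex objectives, most rays have no EPO solution, whichever search method is used. Reaching most rays first becomes possible at condition number $\Theta(m^2/\log m)$. For a missed ray, CS already attains the best approximation exponent available in polynomial time, unless $\mathrm P=\mathrm{NP}$. The rarity bounds do not apply to general non-convex losses.

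**Future Directions.** We do not know whether the logarithmic saving in Theorem 3 is possible without constraints or in polynomial dimension. The precise decay of $V(m,\kappa)$ between $\kappa\approx m$ and the threshold also remains open.

## Appendix: Proofs of Lemmas and Theorems

In the upper bounds on $V$, a common rescaling lets us take $\mu=1$ and $L=\kappa$. We may assume that $f$ does not vanish on $\mathbb X$, since otherwise no ray is exact. A vector of independent $\mathrm{Exp}(1)$ variables spans a uniformly distributed ray. For Rademacher's theorem, the area formula and basic Sobolev facts, see Evans and Gariepy (2015).

### A.1 Proofs of Theorem 1 and Corollary 1

**The Jacobian.** Extend $x_\beta$ to non-zero $\beta\ge0$. The optimality conditions and strong convexity give

$$\|\beta'\|_1\,\|x_{\beta'}-x_\beta\|\le\Big\|\sum_j(\beta_j'-\beta_j)\nabla f_j(x_\beta)\Big\|. \tag{3}$$

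So $p(\beta)=f(x_\beta)$ is locally Lipschitz. It is homogeneous of degree zero, and it is the gradient of the concave function $\min_{\mathbb X}\langle\beta,f\rangle$. Hence, for almost every $\beta\in\mathcal S^m$, the matrix $G=-Dp(\beta)$ exists, is symmetric positive semidefinite, and satisfies $G\beta=0$. By (2) and (3),

$$G_{jj}\le\|\nabla f_j(x_\beta)\|^2\le2\kappa p_j.$$

The adjugate of $G$ is $\rho\beta\beta^\top$ for some $\rho\ge0$.

Put $S=\sum_jp_j$. The map $\beta\mapsto v=p/S$ sends $\mathcal S^m$ to itself, and its image contains all exact vectors in $\mathcal S^m$. Its Jacobian is

$$\mathcal J=\frac{|\det[p,\ G(e_1-e_m),\dots,G(e_{m-1}-e_m)]|}{S^m}=\frac{p^\top\mathrm{adj}(G)\mathbf 1}{S^m}=\frac{\rho\langle\beta,p\rangle}{S^m}. \tag{4}$$

**Upper bound.** Only points with $p>0$ matter. The matrix $(G_{ij}/\sqrt{p_ip_j})$ is positive semidefinite and singular, with trace at most $2\kappa m$. The trace of its adjugate is the product of its $m-1$ largest eigenvalues. The AM–GM inequality therefore gives

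$$\rho\,\frac{\sum_j\beta_j^2p_j}{\prod_jp_j}\le\Big(\frac{2\kappa m}{m-1}\Big)^{m-1}.$$

Applying Cauchy–Schwarz to both $\langle\beta,p\rangle$ and $\sum_j\beta_j=1$ yields

$$\frac{\rho\langle\beta,p\rangle}{\prod_jp_j}\le\Big(\frac{2\kappa m}{m-1}\Big)^{m-1}\Big(\sum_jp_j\sum_jp_j^{-1}\Big)^{1/2}. \tag{5}$$

On the simplex, Maclaurin's inequalities give $\prod_jv_j\le m^{-m}$ and $\sum_j\prod_{i\ne j}v_i\le m^{2-m}$. Thus

$$\prod_jv_j\,\Big(\sum_jv_j^{-1}\Big)^{1/2}\le m^{1-m}. \tag{6}$$

Together, (4)–(6) give $\mathcal J\le(2\kappa/(m-1))^{m-1}$. The area formula proves the upper bound.

**Lower bound.** On $\mathbb R^m$ take

$$f_j(x)=\frac\kappa2(1-x_j)^2+\frac12\sum_{i\ne j}x_i^2.$$

Put $K=\kappa-1$ and $h_j=1+K\beta_j$, so that $h_j\ge1$ and $\prod_jh_j\le e^K$. Then $(x_\beta)_j=\kappa\beta_j/h_j\in[0,1]$, and

$$G=(I-\mathbf 1\beta^\top)\,\mathrm{diag}(\kappa^2h_j^{-3})\,(I-\beta\mathbf 1^\top).$$

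Since $\mathrm{adj}(I-\mathbf 1\beta^\top)=\mathbf 1\beta^\top$,

$$\rho=\sum_j\prod_{i\ne j}\kappa^2h_i^{-3}\ge m\kappa^{2m-2}e^{-3K}.$$

Moreover,

$$\langle\beta,p\rangle=\frac\kappa2\sum_j\frac{\beta_j(1-\beta_j)}{h_j}\ge\frac\kappa2e^{-K}(1-\|\beta\|^2),\qquad S\le\frac{\kappa m}2(1+\kappa\|\beta\|^2).$$

Therefore

$$\mathcal J\ge(2\kappa/m)^{m-1}e^{-4K}(1-\|\beta\|^2)e^{-\kappa m\|\beta\|^2}.$$

The map $\beta\mapsto x_\beta$ is injective, and distinct PO solutions lie on distinct rays. Hence $\nu(f)=\mathbb E\mathcal J$ for uniform $\beta$. The function $(1-t)e^{-\kappa mt}$ is convex on $[0,1]$, and $\mathbb E\|\beta\|^2=2/(m+1)$. Jensen's inequality gives

$$\nu(f)\ge\tfrac13e^{4-6\kappa}(2\kappa/m)^{m-1}\ge e^{-6\kappa}\big(2\kappa/(m-1)\big)^{m-1}.\qquad\square$$

**Corollary 1.** The objectives have the same PO solutions as the squared distances $\|x-\hat x^j\|^2$, namely the convex hull of the $\hat x^j$. Let $p$ and $\rho$ refer to the squared distances, for which $\kappa=1$, and put $v=f/\|f\|_1$. Using $e^{-p_j}\le f_j/p_j$, the Jacobian of $\beta\mapsto v$ is

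$$\frac{\rho\sum_j\beta_jf_j\prod_{i\ne j}e^{-p_i}}{\|f\|_1^m}\le\frac{\rho\langle\beta,p\rangle}{\prod_jp_j}\prod_jv_j.$$

On the convex hull, $f_j\le p_j\le(1+D^2)f_j$. Now apply (5), (6) and the area formula. $\square$

### A.2 Proof of Theorem 2

We may assume that $m$ is large and $\kappa\le m^2$.

**Step 1: Multipliers.** The solution $x=x(v)$ of (1) is continuous in $v$. The optimality conditions give $q=q(v)\ge0$ such that $x$ minimizes $\langle q,f\rangle$ on $\mathbb X$ and

$$\langle q,f(x)\rangle=T\langle q,v\rangle=1.$$

Use primes for the same objects at $v'$. Then $1\le\langle q,f(x')\rangle\le T'\langle q,v'\rangle$. So $1/T$ is concave with supergradient $q$, and, exchanging the two points, $\langle q-q',v\rangle\le0$. Consequently,

$$\sum_jq_jB_j(x',x)\le\langle q,f(x')\rangle-1\le T'\langle q-q',v'\rangle\le T'\langle q-q',v'-v\rangle. \tag{7}$$

**Step 2: Conditioning.** Let the $v_j$ be independent $\mathrm{Exp}(1)$ variables. Condition on $J=\{j:v_j\in[1,2]\}$ and on the coordinates outside $J$. Except with probability $Ce^{-cm}$, we have $\alpha:=\min_jv_j<1$ and $\max_jv_j\le m$. Assume this holds; then $\alpha$ is fixed by the conditioning.

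The vector $v_J$ has density proportional to $e^{-\sum_{j\in J}v_j}$ on the cube $[1,2]^J$. Until the last step, expectations refer to this distribution. By monotonicity and homogeneity of $T$, there is $\tau$ with $\tau\le T\le2\tau$ throughout the cube.

Let $a$ be the unconstrained minimizer of the objective whose coordinate is $\alpha$, and put $g_j=\nabla f_j(x(v))$. For $j\in J$,

$$\|x-a\|^2\le4\tau\alpha,\qquad\|g_j\|^2\le8\kappa\tau,\qquad q_j\le\frac1\tau,\qquad\|q\|_1\ge\frac1{2\tau m}. \tag{8}$$

**Step 3: Derivatives.** Take $v'=v+he_i$ in (7), with $i\in J$. The function $q_i$ is bounded and non-increasing in $v_i$, so the right side has integral $O(h^2)$. By (2) and (8), the difference quotients of $x$ are bounded in $L^2$. Hence $x$ and all the $g_j$ belong to the Sobolev space $H^1$ of the cube.

Put $w_j=q_j+1/(2\tau m^2\kappa)$. Using (2), (8) and $\|g_j'-g_j\|\le\kappa\|x'-x\|$,

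$$\sum_{j\in J}w_j\|g_j'-g_j\|^2\le4\kappa\sum_{j=1}^mq_jB_j(x',x).$$

Combine this with (7), divide by $h^2$ and let $h\to0$. Almost everywhere,

$$\sum_{j\in J}w_j\|\partial_ig_j\|^2\le-8\kappa\tau\,\partial_iw_i,$$

where $\partial_iw_i$ is the pointwise derivative of a monotone function. Along any line in direction $i$, $\log w_i$ decreases by at most $\log(1+2m^2\kappa)$. The density of $v_i$ is at most two. By AM–GM,

$$\mathbb E\sum_{i,j\in J}\|\partial_ig_j\|\,\|\partial_jg_i\|\le\mathbb E\sum_{i,j\in J}\frac{w_j}{w_i}\|\partial_ig_j\|^2\le C\kappa\tau m\log m. \tag{9}$$

**Step 4: Integration by parts.** Let $\chi(t)=(t-1)(2-t)$ on $[1,2]$ and $\chi=0$ elsewhere. Define

$$\xi_j=\chi(v_j)g_j,\qquad Y=\sum_{j\in J}(\xi_j-\partial_j\xi_j).$$

We use an exponential-measure form of the Skorokhod isometry (see Nualart 2006 for the Gaussian form):

$$\mathbb E\|Y\|^2=\sum_{i,j\in J}\mathbb E\langle\partial_i\xi_j,\partial_j\xi_i\rangle. \tag{10}$$

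To prove it, suppose first that the $g_j$ are smooth. The field $\xi_j$ vanishes on the two faces normal to $e_j$, so

$$\mathbb E\langle\xi_j-\partial_j\xi_j,y\rangle=\mathbb E\langle\xi_j,\partial_jy\rangle \tag{11}$$

for smooth $y$. For $i\ne j$, the same holds with $\partial_i\xi_j$ in place of $\xi_j$. Two integrations by parts then give the $(i,j)$ term of (10). The diagonal terms follow from $2\mathbb E\langle\xi_j,\partial_j\xi_j\rangle=\mathbb E\|\xi_j\|^2$. Both (10) and (11) extend to $H^1$ by approximation.

By (8)–(10), $\mathbb E\|Y\|^2\le C\kappa\tau m\log m$. Put $F_j=f_j(x(v))$. Taking $y=x-a$ in (11) and applying Cauchy–Schwarz,

$$\mathbb E\sum_{j\in J}\chi(v_j)\,\partial_jF_j=\mathbb E\langle Y,x-a\rangle\le C\tau\sqrt{\alpha\kappa m\log m}. \tag{12}$$

**Step 5: Active objectives.** Where $F_j<Tv_j$, a small change of $v_j$ leaves $x$ unchanged, so $\partial_jF_j=0$. Almost everywhere on $\{F_j=Tv_j\}$,

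$$\partial_jF_j=\partial_j(Tv_j)=T(1-\pi_j),\qquad\pi_j=Tq_jv_j.$$

Here $\pi_j\ge0$ and $\sum_j\pi_j=1$. The sum in (12) is therefore non-negative almost everywhere, and it is at least $\tau(\sum_j\chi(v_j)-1)$ at almost every exact $v$.

Now remove the conditioning. We have $\sum_j\chi(v_j)\ge cm$ except with probability $e^{-cm}$, and $\mathbb E\sqrt\alpha\le m^{-1/2}$. Thus (12) gives

$$\nu(f)\le C\sqrt{\kappa\log m}/m+Ce^{-cm}.\qquad\square$$

### A.3 Proof of Theorem 3

**Step 1: Levels.** Let $\lambda$ be the absolute constant of Lemma 1 below, and let $N=\lfloor\log m/(10\lambda)\rfloor$, with $m$ large. For $0\le\ell<N$ and $t\in[1,N]$, define

$$\delta_\ell=\frac{N^2}{(N-\ell)^3},\qquad\theta_\ell(t)=\frac\pi4\min\{(t-\ell)_+,2\},\qquad a_\ell(t)=\sin\theta_\ell(t),$$

$$h(t)=\sum_\ell\delta_\ell a_\ell(t)^2,\qquad\Psi(t)=\int_1^te^{-\lambda u}h'(u)\,du.$$

Note that $1\le\delta_{\ell+1}/\delta_\ell\le8$. For $\ell\ge1$ and $0\le u\le1$,

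$$h'(\ell+u)=\frac\pi4\Big(\delta_{\ell-1}\cos\frac{\pi u}2+\delta_\ell\sin\frac{\pi u}2\Big)\in[c\delta_\ell,C\delta_\ell]. \tag{13}$$

**Lemma 1.** There are absolute constants $\lambda\ge3$ and $\gamma>0$ such that, for all $t,t'\in[1,N]$,

$$2e^{-\lambda t}\sum_\ell\delta_\ell a_\ell(t)\big(a_\ell(t')-a_\ell(t)\big)\ge\Psi(t')-\Psi(t)+\gamma\sum_\ell\delta_\ell e^{-\lambda\ell}\big(\theta_\ell(t')-\theta_\ell(t)\big)^2.$$

*Proof.* Put $k(t,u)=2\sum_\ell\delta_\ell a_\ell(t)a_\ell'(u)\ge0$. Only two levels vary at $u$, and $k(u,u)=h'(u)$. So (13) gives an absolute $C_1\ge1$ with

$$|k(t,u)-h'(u)|\le C_1|t-u|\,h'(u).$$

The left side of the lemma minus $\Psi(t')-\Psi(t)$ equals

$$I=\int_t^{t'}\big(e^{-\lambda t}k(t,u)-e^{-\lambda u}h'(u)\big)\,du.$$

Let $t_0=\min\{t,t'\}$ and $D=\min\{|t-t'|,1\}$. We show that $I\ge c_\lambda e^{-\lambda t_0}h'(t_0)D^2$ for large $\lambda\ge4C_1$. Write $d=|u-t|$.

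If $t'>t$, the integrand is at least

$$e^{-\lambda t}h'(u)\big[(1-C_1d)_+-e^{-\lambda d}\big],$$

and $ch'(t)\le h'(u)\le C8^dh'(t)$. For $d\le d_1=1/(2C_1)$, concavity shows that the bracket is at least $C_1d/2$. The negative contribution from $d>d_1$ is at most $Ce^{-\lambda t}h'(t)\int_{d_1}^\infty8^ze^{-\lambda z}dz$. For a large absolute $\lambda$, this is at most half the contribution from $d\le d_1$. The claim follows.

If $t'<t$, then

$$I\ge\int_{t'}^te^{-\lambda u}h'(u)\big[1-(1+C_1d)e^{-\lambda d}\big]du\ge\int_{t'}^te^{-\lambda u}h'(u)(1-e^{-d})\,du.$$

Restricting to $[t',t'+D/2]$ proves the claim.

Finally, only levels $\ell>t_0-2$ change, each by an angle at most $2D$. The sequence $\delta_\ell e^{-\lambda\ell}$ decreases geometrically. So the last sum in the lemma is at most $C_\lambda e^{-\lambda t_0}h'(t_0)D^2$. Take $\gamma=c_\lambda/C_\lambda$. $\square$

**Step 2: The problem.** Let $C_2$ be an absolute constant, fixed in Step 4, and put

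$$n_\ell=\frac{C_2m}{N^2\delta_\ell},\qquad\epsilon_\ell=\frac\gamma{4n_\ell}<1.$$

For $t\in[1,N]^m$, define a point in dimension $N3^m$ by

$$y(t)=\bigoplus_{\ell=0}^{N-1}\sqrt{\frac{\delta_\ell}{\epsilon_\ell}}\ \bigotimes_{i=1}^m\Big(\sqrt{1-\epsilon_\ell},\ \sqrt{\epsilon_\ell}\cos\theta_\ell(t_i),\ \sqrt{\epsilon_\ell}\sin\theta_\ell(t_i)\Big).$$

Each tensor factor is a unit vector, so

$$\|y(t)\|^2=R^2:=\sum_\ell\delta_\ell/\epsilon_\ell=\frac{4C_2m}{\gamma N}.$$

Let $P_j$ be the orthogonal projection that, in every summand, keeps the third coordinate of the $j$th factor. Then $\|P_jy(t)\|^2=h(t_j)$. Define

$$f_j(y)=\big(\|P_jy\|-\sqrt{h(1)}\big)_+^2+\frac{\|y\|^2}{\kappa-1}.$$

The first term is the squared distance to a convex cylinder, so it is convex with a 2-Lipschitz gradient. The objectives therefore have condition number at most $\kappa$. Moreover,

$$f_j(y(t))=Z(t_j)+s,\qquad Z=\big(\sqrt h-\sqrt{h(1)}\big)^2,\qquad s=\frac{R^2}{\kappa-1}\le\frac{Cm}{\kappa\log m}. \tag{14}$$

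The function $Z$ is continuous and strictly increasing, with $Z(1)=0$. Call $t$ *good* if

- each interval $[\ell,\ell+1]$, for $1\le\ell<N$, contains at most $n_\ell$ of the $t_j$; and
- $\sum_jZ(t_j)^{-1/2}\le m^{1.1}$.

For a number $H$ chosen in Step 4, let $\mathcal T$ be the set of good $t$ with $\sum_j\Psi(t_j)=H$. Let $\mathbb X$ be the closed convex hull of $y(\mathcal T)$.

**Step 3: Every point of $y(\mathcal T)$ is PO.** Fix $t,t'\in\mathcal T$, and write $y=y(t)$ and $y'=y(t')$. Put

$$\Delta_\ell=\sum_i\big(\theta_\ell(t_i')-\theta_\ell(t_i)\big)^2,\qquad E=\sum_\ell\delta_\ell e^{-\lambda\ell}\Delta_\ell.$$

Corresponding tensor factors have inner product $1-\epsilon_\ell(1-\cos\phi)\in[0,1]$, where $\phi$ is their difference in angle. Any product of these at level $\ell$ is at least $1-\epsilon_\ell\Delta_\ell/2$. Hence

$$2\langle P_jy,y'-y\rangle\ge2\sum_\ell\delta_\ell a_\ell(t_j)\big(a_\ell(t_j')-a_\ell(t_j)\big)-\sum_\ell\delta_\ell a_\ell(t_j)\epsilon_\ell\Delta_\ell, \tag{15}$$

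$$2\langle y,y'-y\rangle\ge-\sum_\ell\delta_\ell\Delta_\ell\ge-m^{0.1}E. \tag{16}$$

The $n_\ell$ are non-increasing, and $a_\ell(t_j)=0$ for $t_j\le\ell$. Goodness therefore gives

$$\sum_je^{-\lambda t_j}a_\ell(t_j)\le2n_\ell e^{-\lambda\ell}.$$

Multiply (15) by $e^{-\lambda t_j}$, sum over $j$ and apply Lemma 1. The $\Psi$ terms cancel, leaving

$$\sum_j2e^{-\lambda t_j}\langle P_jy,y'-y\rangle\ge\gamma E/2. \tag{17}$$

Choose $\beta_j=e^{-\lambda t_j}\sqrt{h(t_j)/Z(t_j)}\le1+Z(t_j)^{-1/2}$. Then $\sum_j\beta_j\le2m^{1.1}$, and

$$\beta_j\nabla f_j(y)=2e^{-\lambda t_j}P_jy+\frac{2\beta_j}{\kappa-1}\,y.$$

By (16), (17) and $\kappa\ge m^{3/2}$,

$$\Big\langle\sum_j\beta_j\nabla f_j(y),\,y'-y\Big\rangle\ge\Big(\frac\gamma2-\frac{2m^{1.2}}{\kappa-1}\Big)E\ge0.$$

This extends to every $y'\in\mathbb X$. So $y$ minimizes $\langle\beta,f\rangle$ on $\mathbb X$ and is PO.

**Step 4: The exact rays.** Let $v$ have independent $\mathrm{Exp}(1)$ coordinates. With probability $e^{-ms}$, all of them exceed $s$. Conditionally on this, $v=s\mathbf 1+w$, where the $w_j$ are again independent $\mathrm{Exp}(1)$. For $T\in[1,24]$, define $t(T)$ by

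$$Z(t_j(T))=Tv_j-s=Tw_j+(T-1)s.$$

By (14) and Step 3, $v$ is exact if some $t(T)$ belongs to $\mathcal T$. Note that $23s\le1$ for large $m$.

With probability $1-o(1)$, the following hold:

- $\max_jw_j\le2\log m$, by a union bound;
- $\sum_jw_j^{-1/2}\le m^{1.1}$, by Markov's inequality;
- every interval $I$ contains at most $m\Pr(w_1\in I)+m^{2/3}$ of the $w_j$, by the Dvoretzky–Kiefer–Wolfowitz inequality.

Since $Z\ge h/2-h(1)$, we have $Z(N)\ge N^2/4-1$. The first event thus makes $t(T)$ well defined, and the second gives the second condition of goodness.

For the first condition, put $u=N/(N-\ell)$, so that $\delta_\ell=u^3/N$. Then

$$h(\ell)\ge\tfrac12\sum_{i<\ell}\delta_i\ge u^2/16-1/4.$$

If $t_j(T)\in[\ell,\ell+1]$, then $w_j$ lies in an interval of length at most $h(\ell+1)-h(\ell)\le\delta_\ell$, above $cu^2-C$. This interval has probability at most

$$\frac{Cu^3e^{-cu^2}}N\le\frac C{Nu^3}=\frac C{N^2\delta_\ell}.$$

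Also $m/(N^2\delta_\ell)\ge m/N^4\ge m^{2/3}$. So, for a suitable absolute $C_2$, all the vectors $t(T)$ are good.

It remains to choose $H$. Let $\psi=\Psi\circ Z^{-1}$, extended as a constant beyond $Z(N)$. It is non-decreasing and bounded by an absolute constant. For large $N$,

$$Z(2)\ge\frac1{4N},\qquad Z(3)\le\frac3N,\qquad\Psi(3)-\Psi(2)\ge\frac cN.$$

Considering the event $1/(8N)\le w_1\le1/(4N)$ gives

$$\mathbb E\psi(24w_1)-\mathbb E\psi(w_1)\ge c/N^2.$$

Let $H/m$ be the average of these two expectations. By Chebyshev's inequality, with probability $1-O(N^4/m)$,

$$\sum_j\Psi(t_j(1))<H<\sum_j\Psi(t_j(24)).$$

By continuity, some $t(T)$ lies in $\mathcal T$. Hence $\nu(f)\ge(1-o(1))e^{-ms}$, and (14) completes the proof. $\square$

### A.4 Proof of Proposition 1

Let $K=\kappa-1$. On the subspace $\sum_jx_j=0$, identified with $\mathbb R^{m-1}$, take

$$f_j(x)=\frac K2(1-x_j)^2+\frac12\|x\|^2.$$

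Let $o=\mathbf 1/m$, and let $U$ be the set of positive $u\in\mathcal S^m$ with $\sum_j\sqrt{u_{\max}/u_j}\le K$. This set is star-shaped about $o$.

For $u\in U$, put $z_j=m\sqrt{u_j}/\sum_i\sqrt{u_i}$ and $x=\mathbf 1-z$. There is $b\ge\max_jz_j$ with $\sum_j(b/z_j-1)=K$. For $\beta_j=(b/z_j-1)/K$, the weighted gradient is $(1-b)\mathbf 1$, which is normal to the subspace. So $x$ is PO. Its normalized objective vector is

$$o+\frac{u-o}{1+\vartheta},\qquad\vartheta=\frac{m(\|z\|^2-m)}{K\|z\|^2}\in[0,m/K].$$

By continuity along segments from $o$, every point of $o+(U-o)/(1+m/K)$ is exact.

If $v\in\mathcal S^m$ has coordinate ratio at most two, then $o+(1+m/K)(v-o)$ has coordinates in $[3/(8m),9/(4m)]$, and so lies in $U$. This proves the first claim.

For $K\ge m^2$, the first two events in Step 4 of A.3 show that $U$ has measure $1-o(1)$. Hence $\nu(f)\ge(1-o(1))e^{-m^2/K}$. $\square$

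### A.5 Proof of Theorem 4

**(a)** The solution $x$ of (1) is PO because it is unique. Write $T=T(\mathbf 1)$, and let $x_\beta$ attain $\sigma^*$. Since $\max_jf_j(x_\beta)\ge T$, every $f_j(x_\beta)$ is at least $T-\sigma^*$. Therefore

$$\frac\mu2\|x-x_\beta\|^2\le\langle\beta,f(x)-f(x_\beta)\rangle\le\sigma^*.$$

By (2), $\sqrt{f_j}$ is $\sqrt{L/2}$-Lipschitz. Thus

$$\sqrt T-\sqrt{f_j(x)}\le\sqrt{\sigma^*}+\sqrt{\kappa\sigma^*}\le2\sqrt{\kappa\sigma^*}.$$

Multiplying by $\sqrt T+\sqrt{f_j(x)}\le2\sqrt T$ proves the claim.

**(b)** We reduce from deciding whether a graph on $m-1$ vertices has a clique of size $k$, where $2\le k<m$. Let $A$ be its adjacency matrix. By Motzkin and Straus (1965), the maximum of $\beta^\top A\beta$ on the simplex is $1-1/k^*$, where $k^*$ is the clique number. Set

$$s=2^{-m},\qquad\gamma=\frac1{10m^2},\qquad b_i=\gamma Ae_i,\qquad B=\gamma\sqrt m,\qquad d=s\gamma(1-1/k).$$

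For $(y,z)\in\mathbb R\times\mathbb R^{m-1}$, define

$$f_m=1-d+y+\tfrac12y^2+\tfrac12\|z\|^2,$$

$$f_i=1+\tfrac12y^2+\tfrac12\|z-se_i\|^2-y\langle b_i,z\rangle\qquad(i<m).$$

These quadratics are non-negative, have Hessian eigenvalues in $[1-B,1+B]$, and are at most two at the origin. So they satisfy the stated conditions.

Give $f_m$ weight $t\ge0$, and give the others weights $\beta\in\mathcal S^{m-1}$. With $b=\gamma A\beta$, the minimizer is

$$y=\frac{s\gamma\,\beta^\top A\beta-t(1+t)}{(1+t)^2-\|b\|^2},\qquad z=\frac{s\beta+yb}{1+t}.$$

These points and their limit as $t\to\infty$ are all the PO solutions. They satisfy $|y|\le1$ and $\|z\|\le s+B|y|$. Also,

$$f_i-f_m=(d-y)+\varrho_i,\qquad\varrho_i=s^2/2-sz_i-y\langle b_i,z\rangle.$$

Suppose $k^*\ge k$. At $t=0$, the coordinate $y$ is zero at a vertex of the simplex and at least $d$ at a maximizer of $\beta^\top A\beta$. So $y=d$ at some PO solution with $t=0$. There $z\ge0$ and $\|z\|\le s(1+\gamma B)$, which gives $|\varrho_i|\le s^2$. Hence $\sigma^*\le2s^2$.

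Suppose $k^*<k$. At every PO solution,

$$g:=d-y\ge s\gamma(m^{-2}-2B^2)\ge\frac s{20m^4}.$$

Thus $|y|\le g+s\gamma\le3m^2g$. Since $s\le1/(160m^4)$ for $m\ge30$,

$$\varrho_i\ge-(s+B|y|)^2\ge-2s^2-2B^2|y|\ge-g/2.$$

It follows that $\sigma^*\ge s/(40m^4)$. The instance has polynomial encoding length, which completes the reduction. $\square$
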